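# A short proof of a corrected limit theorem for central mean subspace estimation with missing multivariate response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Xu and Liang (2019) stated that an inverse probability weighted profile least squares estimator of the central mean subspace is root-$n$ consistent and asymptotically normal. We show that the statement is false under their conditions: the covariance can be wrong, and root-$n$ consistency can fail. We give a short proof of a corrected theorem, a linear expansion with explicit bias and covariance. The assumptions include bounded covariates and conditional variances, a continuously differentiable link, regularity of the index distribution, and a bandwidth of order $n^{-\alpha}$ with $0<\alpha<1/\max(2d,d+2)$, where $d$ is the structural dimension. The theorem covers the minimizer in a bandwidth-sized neighbourhood of the truth. Under uniform density and identification conditions, it also covers the minimizer over a fixed compact set.

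*AMS subject classifications:* primary 62H12; secondary 62F12.

*Keywords:* Central mean subspace; Missing data; Multivariate response; Profile least squares; Smoothing bias.

## 1. Introduction

Let $y=(Y_1,\ldots,Y_q)^\top$ be a response and $x\in\mathbb R^p$ a covariate vector, with $E(y\mid x)=m(\beta^\top x)$ for a $p\times d$ matrix $\beta$. When $d$ is minimal, the columns of $\beta$ span the central mean subspace of Cook and Li [2]. Profile least squares estimates $\beta$ by minimizing the residual sum of squares of a kernel smoother. For a single index, its theory was developed by Ichimura [8] and Härdle et al. [6], and extended by Delecroix et al. [4] and Hristache et al. [7]. Zhu and Zhong [15] treated several indices and several responses.

Fan et al. [5] allowed responses to be missing at random. Their main result, Theorem 2.1 of [5], asserts a centred normal limit at the root-$n$ rate. Its proof expands around the estimator without first proving consistency, and refers to [15] for the central step.

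**That theorem is false as stated, so it cannot be proved at its published strength.** Section 3 gives three counterexamples. In this article we derive the actual expansion of the same criterion's minimizer and give conditions under which the published conclusion is recovered. The hypotheses added to those of [5] are listed in Remark 2.1.

The proof rests on one observation. Given the covariates and the missingness indicators, the criterion is a quadratic polynomial in the errors, and its coefficients have elementary bounds. A single inequality for such polynomials gives both the localization of the minimizer and the quadratic approximation. Kernel averages are taken only of bounded variables. We therefore need no U-process theory, no truncation of the errors, and no uniform convergence of the fitted link or its derivatives.

Several ingredients come from earlier work. Splitting the criterion into signal and noise follows [6], and the conditional matrix treatment of a smoother is in the spirit of Speckman [13]. Xu et al. [14] also use conditioning and a zero-diagonal quadratic form, and retain the smoothing bias, for a likelihood criterion under Gaussian design. The extra term in our influence function is a first-stage adjustment of the kind described by Newey [10] and Ichimura and Lee [9]. Symmetrization followed by hypercontractivity is standard [3], as is the passage from a quadratic approximation to the minimizer [12].

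Section 2 states the results, Section 3 presents the examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology

Let $\delta_k$ indicate that $Y_k$ is observed. The triples $(x_i,y_i,\delta_i)$, $i\le n$, are i.i.d., and $\delta$ is independent of $y$ given $x$. As in [5],
$$\pi_k(x)=\Pr(\delta_k=1\mid x)=\{1+\exp(-\gamma_k^\top x)\}^{-1}.$$
Put $W_k=\delta_k/\pi_k(x)$, and let $\widehat W_{ik}$ be its value at observation $i$ with $\gamma_k$ replaced by the maximum likelihood estimator $\widehat\gamma_k$.

The dimension $d$ is fixed and $\beta=(I_d,\beta_{-d}^\top)^\top$. Write $u=\beta^\top x$ and $\varepsilon=y-m(u)$, and let $z$ consist of the last $p-d$ coordinates of $x$. A candidate $b$ for $\beta_{-d}$ is represented by $\theta=\operatorname{vec}(b-\beta_{-d})$, with index $u(\theta)=u+(b-\beta_{-d})^\top z$. The criterion is
$$Q(\theta)=\frac1n\sum_{k=1}^q\sum_{i=1}^n\widehat W_{ik}\Big\{Y_{ik}-\sum_{j\ne i}S_{ijk}(\theta)Y_{jk}\Big\}^2,\qquad 
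S_{ijk}(\theta)=\frac{\widehat\omega_{jk}K(w_{ij})}{\sum_{l\ne i}\widehat\omega_{lk}K(w_{il})},\tag{2.1}$$
where $w_{ij}=\{u_j(\theta)-u_i(\theta)\}/h$. We set $Q=\infty$ if a denominator vanishes.

The criterion of [5] has $\widehat\omega_{jk}=\delta_{jk}$. Our proof also covers the *weighted smoother* $\widehat\omega_{jk}=\widehat W_{jk}$. Accordingly, $\omega_k$ denotes $\delta_k$ or $W_k$.

Let $\mu(u)=E(z\mid u)$, and let $G$ have columns $\nabla m_k(u)\otimes\{z-\mu(u)\}$, $k\le q$. Put $\Sigma=\operatorname{cov}(\varepsilon)$ and $A=\operatorname{diag}\{\pi_k(x)^{-1/2}\}$. The claim in [5] is that the minimizer $\widehat\theta$ satisfies
$$n^{1/2}\widehat\theta\xrightarrow{d}\mathcal N(0,\Omega_1^{-1}\Omega_2\Omega_1^{-1}),\qquad \Omega_1=E(GG^\top),\quad\Omega_2=E(GA\Sigma AG^\top).\tag{2.2}$$
Conditions (C1)–(C6) of [5] use a kernel of order $s$ and a bandwidth exponent $1/(4s)<\alpha<1/(2d)$. They also require the density $f$ of $u$ to be bounded away from zero, which can only be meant on its support.

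Primes denote independent copies and dots denote gradients in $\theta$. With $w=\{u'(\theta)-u(\theta)\}/h$, define
$$D_k(x,\theta)=h^{-d}E\{\omega_k'K(w)\mid x\},\qquad 
\bar m_k(x,\theta)=\frac{E\{\omega_k'K(w)m_k(u')\mid x\}}{h^dD_k(x,\theta)},\qquad \bar e_k=m_k(u)-\bar m_k .$$
For a bounded function $\zeta$ of $(x,\delta)$, put $f_\zeta(v)=f(v)E(\zeta\mid u=v)$. Call $\zeta$ *regular* if $\int|f_\zeta(v+t)-f_\zeta(v)|\,dv\le C|t|$ for all $t$. Throughout, $c$ and $C$ are positive constants. We use the following conditions.

**(A1)** The vector $x$ and the density $f$ are bounded. For all $k$ and all small $h$, $D_k(x,0)\ge c$ on the support of $x$.

**(A2)** $K$ is a product of symmetric, compactly supported, twice continuously differentiable functions with integral one.

**(A3)** $h\asymp n^{-\alpha}$ with $0<\alpha<1/\max(2d,d+2)$.

**(A4)** $m$ is continuously differentiable on $\mathbb R^d$, $E(|\varepsilon|^2\mid x)$ is bounded, and $\Omega_1$ is nonsingular.

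**(A5)** The variables $1$, $z$, $\omega_k$ and $\omega_kz$ are regular.

**(A6)** Each $\widehat\gamma_k$ is root-$n$ consistent.

**(A7)** On a compact neighbourhood $\Theta$ of $0$, the densities of $u(\theta)$ are uniformly bounded, the lower bound in (A1) holds for $D_k(x,\theta)$, and $E|m(u)-E\{m(u)\mid u(\theta)\}|^2\ge c|\theta|^2$.

**Remark 2.1.** Relative to [5], we add boundedness of $x$ and of the conditional variances, continuity of the kernel's second derivatives, the denominator bound, (A5), and the identification conditions. For $d\ge2$, the upper limit in (A3) is that of [5]; for $d=1$ it is $1/3$ instead of $1/2$.

Suppose the support of $u$ is convex. Then (A5) holds if the functions $f_\zeta$ are Lipschitz on it. The denominator bound in (A1) holds if $f$ is bounded below on it, $K\ge0$ and $K(0)>0$. Condition (A7) is a real restriction: it holds in Example 3.1 but fails for covariates uniform on a cube. It is used only in part (b) below.

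Define
$$\mu_k(u)=\frac{E(\omega_kz\mid u)}{E(\omega_k\mid u)},\qquad g_k=\nabla m_k(u)\otimes\{z-\mu_k(u)\},\qquad H=\sum_kE(g_kg_k^\top),$$
$$\psi=\sum_k\varepsilon_k\Big\{W_kg_k-\omega_k\frac{E(g_k\mid u)}{E(\omega_k\mid u)}\Big\},\qquad V=E(\psi\psi^\top),\qquad B_n=-\sum_kE\{\bar e_k(x,0)\dot{\bar e}_k(x,0)\}.$$
Conditioning on $u$ shows that $H-\Omega_1$ is positive semidefinite, so $H$ is invertible.

**Theorem 2.1.** *Assume (A1)–(A6).*

*(a) There is $\rho>0$ such that any $\widehat\theta$ which, with probability tending to one, minimizes $Q$ over $\{|\theta|\le\rho h\}$ satisfies*
$$\widehat\theta=H^{-1}\Big(\frac1n\sum_{i=1}^n\psi_i+B_n\Big)+o_p(n^{-1/2}+|B_n|),\qquad B_n=o(h).\tag{2.3}$$

*(b) If (A7) also holds, then (2.3) holds for any minimizer of $Q$ over $\Theta$.*

*In either case, $n^{1/2}B_n\to B$ implies $n^{1/2}\widehat\theta\xrightarrow{d}\mathcal N(H^{-1}B,H^{-1}VH^{-1})$. If $n^{1/2}|B_n|\to\infty$, then $\widehat\theta$ is not root-$n$ consistent.*

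Call the smoother *balanced* if $\mu_k=\mu$ for all $k$. The weighted smoother is always balanced. The smoother of [5] is balanced if, for example, each $\pi_k$ is a function of $u$. Under balance, $H=\Omega_1$ and $\psi=G\operatorname{diag}(W_k)\varepsilon$. Computing $E(W_kW_l\varepsilon_k\varepsilon_l\mid x)$ then gives the following result.

**Corollary 2.1.** *In either case of Theorem 2.1, suppose that the smoother is balanced and $\operatorname{cov}(\varepsilon\mid x)=\Sigma$. Suppose also that for each $k\ne l$, either $\Sigma_{kl}=0$ or $\delta_k=\delta_l$ almost surely. Then $V=\Omega_2$, and (2.2) holds if and only if $n^{1/2}B_n\to0$.*

To evaluate the bias, note that $D_k$, $\bar m_k$ and $\bar e_k$ depend only on $u$ when $\theta=0$. Differentiating under the expectation and conditioning on $u$ gives $B_n=\sum_kE\{\bar e_k(u)\eta_k(u)\}$, where
$$\eta_k(v)=\frac1{hD_k(v)}\int\{m_k(v+hw)-\bar m_k(v)\}\,\nabla K(w)\otimes\{\mu_k(v+hw)-\mu(v)\}\,f_{\omega_k}(v+hw)\,dw.\tag{2.4}$$

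**Proposition 2.1.** *Assume (A1)–(A5), and let $\mathcal U$ be the support of $u$.*

*(i) If the gradients of the $m_k$ are locally Lipschitz, then $B_n=O(h^2)$. If, in addition, the smoother is balanced and $\mu$ is Lipschitz on $\mathcal U$, then $B_n=O(h^3)$.*

*(ii) Let the smoother be balanced and $K$ have order $s$. Suppose that $m\in C^{s+1}(\mathbb R^d)$, and that $\mu$ and the $f_{\omega_k}$ agree on $\mathcal U$ with $C^{s+1}$ functions. If the derivatives of $m$ of orders $1,\ldots,s-1$ vanish on the boundary of $\mathcal U$, then $B_n=O(h^{2s})$.*

**Remark 2.2.** Under (ii), the published lower limit $\alpha>1/(4s)$ makes the bias negligible. Examples 3.2 and 3.3 show that neither the boundary condition nor balance can simply be dropped.

## 3. Examples

In each example, $d=1$, $\beta=(1,0,\ldots,0)^\top$, and we use the criterion of [5]. The kernel is a smooth, symmetric, compactly supported density with $K(0)>0$. Thus $s=2$, and [5] allows $1/8<\alpha<1/2$. The errors are normal with unit variances and independent of $(x,\delta)$. Conditions (C1)–(C6) of [5] and our (A1)–(A6) all hold.

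If (2.2) were true, the unrestricted minimizer would be $O_p(n^{-1/2})=o_p(h)$, and Theorem 2.1(a) would apply to it. So any conflict between (2.2) and (2.3) disproves (2.2).

**Example 3.1 (the covariance).** Let $x$ be uniform on the unit sphere in $\mathbb R^3$, with $q=2$, $m_1(u)=m_2(u)=u$ and $h=n^{-1/5}$. Let $\delta_1,\delta_2$ be fair coins, independent of each other and of $x$, and let the errors have correlation $r\ne0$.

Here $\mu_k=\mu=0$, so $B_n=0$ by (2.4). Since $E(zz^\top)=I/3$,
$$H=\Omega_1=\tfrac23I,\qquad V=\tfrac{4+2r}{3}I,\qquad\Omega_2=\tfrac{4+4r}{3}I.$$
Theorem 2.1 gives the limiting covariance $(3+3r/2)I$, whereas (2.2) gives $(3+3r)I$.

This example also satisfies (A7) for every compact $\Theta$. Indeed, $u(\theta)$ is uniform on $[-L,L]$ with $L^2=1+|\theta|^2$, and $E\operatorname{var}\{u\mid u(\theta)\}=|\theta|^2/(3L^2)$.

**Example 3.2 (the boundary).** Let $q=1$, $m(u)=u$ and $\pi\equiv1/2$. Let $u$ and $z-u$ be independent and uniform on $[0,1]$ and $[-1,1]$, respectively.

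Then $\mu_1(v)=\mu(v)=v$, and (2.4) reads $\eta=h\,\partial\bar e/\partial h$. The function $\bar e$ vanishes away from the endpoints. At distance $ht$ from an endpoint,
$$|\bar e|=h\lambda(t),\qquad\lambda(t)=\int_{-t}^\infty wK(w)\,dw\Big/\int_{-t}^\infty K(w)\,dw.$$
For small $h$, therefore, $E\bar e^2=2h^3\int_0^\infty\lambda^2$ and
$$B_n=\frac h2\,\frac{\partial}{\partial h}E\bar e^2=3h^3\int_0^\infty\lambda^2>0.$$
With $h=n^{-1/7}$, root-$n$ consistency fails, although the responses are missing completely at random.

**Example 3.3 (lack of balance).** Let $q=1$, let $f(v)=v+1/2$ on $[0,1]$, and let $z$ be independent of $u$ and uniform on $[-1,1]$. Take $\pi(x)=(1+e^{-z})^{-1}$. Let $m$ be smooth and nonconstant on $[0,1]$, but constant near each endpoint.

Then $\mu=0$, while $\mu_1=\tau:=E(z\pi)/E\pi>0$. Put $\sigma_K^2=\int w^2K(w)\,dw$. Taylor expansion gives, uniformly on $[0,1]$,
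$$\bar e=-h^2\sigma_K^2\{m^{(2)}/2+m^{(1)}/f\}+o(h^2),\qquad\eta=-\tau m^{(1)}+o(1).$$
After an integration by parts,
$$B_n/h^2\to\tfrac34\tau\sigma_K^2\int_0^1\{m^{(1)}\}^2>0.$$
Root-$n$ consistency thus fails at the usual bandwidth $h=n^{-1/5}$. The gap in the proof in [5] is that its complete-case smoother of $z$ estimates $\mu_k$, not $\mu$. With the weighted smoother, $B_n=0$ in this example and Corollary 2.1 applies.

## 4. Concluding remarks

The published limit law is recovered when the smoother is balanced, the covariance conditions of Corollary 2.1 hold, and the bias is negligible. Weighting the smoother secures balance at no cost in the proof. We have not treated unbounded covariates, minimization over the whole parameter space, or the range $1/3\le\alpha<1/2$ for $d=1$.

## Appendix A. Proof of Theorem 2.1

The criterion is a sum over $k$. We study one summand and drop $k$ until Step 4.

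Call the collection $\xi_i=(x_i,\delta_i)$, $i\le n$, the *design*. All weights are functions of the design. Given the design, the errors $\varepsilon_i$ are independent and centred, with bounded variances. By (A1) and (A6), $W$ and $\omega$ are bounded, and
$$\max_i\big(|\widehat W_i-W_i|+|\widehat\omega_i-\omega_i|\big)=O_p(n^{-1/2}).$$
Put $N=(n-1)h^d$ and $\ell=(\ln n/N)^{1/2}$. Condition (A3) gives
$$n^{-1/2}=o(\ell),\qquad\ell=o(h),\qquad\ell^2=o(n^{-1/2}).\tag{A.1}$$

Let $\mathcal T$ be $\{0\}$, a ball $\{|\theta|\le\rho_0h\}$, or, under (A7), $\Theta$. On $\mathcal T$,
$$D(x,\theta)\ge c/2,\qquad\Pr(|w|\le L\mid x)\le C_Lh^d\quad\text{for each fixed }L.$$
For the ball, with $\rho_0$ small, this follows from (A1) and the bounds $|u(\theta)-u|\le Ch$ and $|D(x,\theta)-D(x,0)|\le C|\theta|/h$.

Call a function of $\theta\in\mathcal T$ *tame* if its Lipschitz constant is at most $n^C$. Suprema of tame functions can be reduced to a grid of $n^{O(1)}$ points, with any prescribed polynomially small error.

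**Lemma A.1.** *Let $\kappa(\xi,\xi',\theta)$ be uniformly bounded, tame, and zero for $|w|>C$. Then, uniformly in $i$ and $\theta\in\mathcal T$,*
$$\widehat\kappa_i:=\frac1N\sum_{j\ne i}\kappa(\xi_i,\xi_j,\theta)=\bar\kappa(\xi_i,\theta)+O_p(\ell),\qquad\bar\kappa(\xi,\theta):=h^{-d}E\{\kappa(\xi,\xi',\theta)\mid\xi\}=O(1).$$

*Proof.* Given $\xi_i$, the summands are independent and bounded, with variance $O(h^d)$. By Bernstein's inequality, a deviation larger than $M\ell$ has probability at most $2n^{-cM^2}$ for large $n$. Take a union bound over $i$ and the grid, with $M$ large. $\square$

**Lemma A.2.** *Let $a_j(\theta)$ and $a_{jl}(\theta)$ be tame and determined by the design, with $|a_j|\le M_1$ and $|a_{jl}|\le M_2$ for nonrandom $M_1,M_2$. Then*
$$\sup_{\mathcal T}\frac1n\Big|\sum_ja_j\varepsilon_j+\sum_{j,l}a_{jl}\varepsilon_j\varepsilon_l\Big|=O_p\{(M_1n^{-1/2}+M_2)\ln n+n^{-1}\}.$$

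*Proof.* Condition on the design. The terms with $j=l$ contribute at most $M_2n^{-1}\sum\varepsilon_j^2=O_p(M_2)$. Remove them, and pass to a grid with error $O_p(n^{-1})$.

What remains is multilinear in the errors. By Jensen's inequality, its expected maximum does not decrease when $\varepsilon$ is replaced by $\widetilde\varepsilon$, the difference of two conditionally independent copies. By symmetry, we may then multiply the $\widetilde\varepsilon_j$ by independent random signs.

Given $\widetilde\varepsilon$, we now have at each grid point a polynomial $F$ of degree at most two in the signs, with
$$\|F\|_{L^2}\le n^{-1}\big(M_1|\widetilde\varepsilon|+2M_2|\widetilde\varepsilon|^2\big).$$
Bonami's inequality ([1]; [11, Theorem 9.21]) states that such a polynomial satisfies $\|F\|_{L^t}\le(t-1)\|F\|_{L^2}$ for $t\ge2$. With $t=\ln n$, the expected maximum over $n^{O(1)}$ points is thus at most $C\ln n\,\max\|F\|_{L^2}$. Finally, $E|\widetilde\varepsilon|^2\le Cn$. $\square$

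### Step 1. The criterion as a polynomial

Write $i\sim j$ if $w_{ij}$ lies in a fixed ball containing the support of $K$. Apply Lemma A.1 to a smooth bump function of $w$ and to $\omega'K(w)$. On a design event of probability tending to one, for every $\theta\in\mathcal T$:

- the weights are bounded;
- each $i$ has at most $CN$ neighbours;
- each denominator in (2.1) is at least $cN/4$.

We work on this event. Set $S_{ii}=0$, and let $\partial^\nu$ be any $\theta$-derivative of order $\nu\le2$. The quotient rule gives
$$|\partial^\nu S_{ij}|\le Ch^{-\nu}N^{-1}1(i\sim j).$$
Hence the absolute row and column sums of $\partial^\nu S$, and so its operator norm, are at most $Ch^{-\nu}$.

Put $e_i(\theta)=\sum_jS_{ij}\{m(u_i)-m(u_j)\}$. Since $i\sim j$ implies $|u_i-u_j|\le C(h+|\theta|)$,
$$|\partial^\nu e_i|\le Ch^{-\nu}(h+|\theta|).\tag{A.2}$$
The rows of $S$ sum to one, so the residual vector is $e+(I-S)\varepsilon$. With $\langle a,b\rangle=n^{-1}\sum_i\widehat W_ia_ib_i$,
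$$Q=\langle\varepsilon,\varepsilon\rangle+\langle e,e\rangle+R,\qquad R=\frac1n\sum_ja_j\varepsilon_j+\frac1n\sum_{j,l}a_{jl}\varepsilon_j\varepsilon_l.\tag{A.3}$$
Here $(a_j)=2(I-S)^\top\widehat We$ and $(a_{jl})=S^\top\widehat WS-2\widehat WS$, with $\widehat W=\operatorname{diag}(\widehat W_i)$. These coefficients are tame, and the product rule gives
$$|\partial^\nu a_j|\le Ch^{-\nu}(h+|\theta|),\qquad|\partial^\nu a_{jl}|\le Ch^{-\nu}/N,\qquad\sum_l|\partial^\nu a_{jl}|\le Ch^{-\nu}.\tag{A.4}$$

Apply Lemma A.2 to $R(\theta)/(h+|\theta|)^2$ on $\mathcal T$, and to $\{R(\theta)-R(0)-\theta^\top\dot R(0)\}/(|\theta|^2+n^{-1})$ on the ball. In both cases we may take $M_1=C/h$ and $M_2=C/(Nh^2)$, so the bound tends to zero by (A3). Thus, uniformly,
$$R(\theta)=o_p\{(h+|\theta|)^2\}\quad\text{on }\mathcal T,\tag{A.5}$$
$$R(\theta)=R(0)+\theta^\top\dot R(0)+o_p(|\theta|^2+n^{-1})\quad\text{on the ball}.\tag{A.6}$$

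### Step 2. Limits at $\theta=0$

In Steps 2 and 3, everything is evaluated at $\theta=0$. For an array $(a_i)$, write $\|a\|_t=(n^{-1}\sum|a_i|^t)^{1/t}$.

Let $\zeta$ be bounded, and let $J$ be bounded with compact support. Continuity of translation in $L^1$ and boundedness of $f$ give
$$h^{-d}E\{\zeta'J(w)\mid u\}=\int J(w)f_\zeta(u+hw)\,dw\longrightarrow f_\zeta(u)\int J\tag{A.7}$$
boundedly and in mean. If $\zeta$ is regular, the mean absolute error is $O(h)$.

Put $\Delta=\{m(u)-m(u')\}/h$ and
$$\kappa_1=\omega'K(w),\qquad\kappa_2=\kappa_1\Delta,\qquad\kappa_3=\omega'\nabla K(w)\otimes(z'-z),\qquad\kappa_4=\kappa_3\Delta.$$
We form their sample averages with $\widehat\omega_j$ in place of $\omega_j$. This changes the averages by $O_p(n^{-1/2})$ uniformly, so Lemma A.1 still applies. Then
$$e=h\widehat\kappa_2/\widehat\kappa_1,\qquad\dot e=\widehat\kappa_4/\widehat\kappa_1-\widehat\kappa_2\widehat\kappa_3/\widehat\kappa_1^2,\tag{A.8}$$
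and the same identities hold with bars in place of hats for $\bar e$ and $\dot{\bar e}$.

Uniformly for bounded $w$, we have $\Delta=-w^\top\nabla m(u)+o(1)$. Also,
$$\int wK=0,\qquad\int\nabla K=0,\qquad\int\nabla K(w)w^\top dw=-I.$$
By (A.7), therefore,
$$(\bar\kappa_1,\bar\kappa_2,\bar\kappa_3,\bar\kappa_4)\to\big(f_\omega(u),\,0,\,0,\,-f_\omega(u)g\big)$$
boundedly and in mean. In particular, $f_\omega(u)\ge c$ almost surely and $B_n=o(h)$. Lemma A.1, (A.1) and (A5) now yield
$$\|e\|_2=o_p(h),\qquad\|\dot e+g\|_2=o_p(1),\qquad\|\widehat\kappa_1-f_\omega(u)\|_1+\|\widehat\kappa_3\|_1=O_p(h).\tag{A.9}$$

### Step 3. The score

By (A.3), $-\dot Q(0)/2$ is the sum of a design term and the linear, off-diagonal and diagonal terms of $-\dot R(0)/2$. We treat one coordinate at a time.

*The design term.* By (A.8),
$$-\langle e,\dot e\rangle=\frac hn\sum_i\widehat W_i\Phi(\widehat\kappa_i),$$
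where $\kappa=(\kappa_1,\ldots,\kappa_4)$ and $\Phi$ is a rational function, smooth for $\kappa_1>0$. Replacing the estimated weights by the true ones costs $O_p(hn^{-1/2})$.

Expand $\Phi$ around $\bar\kappa(\xi_i)$. The second-order remainder is $O_p(\ell^2)$. The zeroth-order terms are bounded and i.i.d., so they average to $E\Phi(\bar\kappa)+O_p(n^{-1/2})$. The first-order terms form a centred U-statistic with kernel
$$W\,\nabla\Phi\{\bar\kappa(\xi)\}^\top\{h^{-d}\kappa(\xi,\xi')-\bar\kappa(\xi)\}.$$
This kernel has bounded conditional means given either argument, and second moment $O(h^{-d})$. The variance of the U-statistic is therefore $O(n^{-1}+n^{-2}h^{-d})=O(n^{-1})$. By (A.1),
$$-\langle e,\dot e\rangle=hE\Phi(\bar\kappa)+o_p(n^{-1/2})=-E(\bar e\dot{\bar e})+o_p(n^{-1/2}).$$

*The linear term.* Its coefficient vector is $\dot S^\top\widehat We-(I-S)^\top\widehat W\dot e$. By (A.9) and the operator norm bounds, this differs from $(I-S)^\top Wg$ by $o_p(1)$ in $\|\cdot\|_2$. Moreover,
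$$(S^\top Wg)_j=\frac{\widehat\omega_j}N\sum_{i\ne j}K(w_{ij})\frac{W_ig_i}{\widehat\kappa_{1i}}.$$
By (A.9) and the neighbour bound, we may replace $\widehat\kappa_{1i}$ by $f_\omega(u_i)$. Lemma A.1 and (A.7), with $\zeta=Wg/f_\omega(u)$, then give the limit $\omega_jE(g\mid u_j)/E(\omega\mid u_j)$ in $\|\cdot\|_2$. Computing the variance given the design, we find that the linear term is
$$\frac1n\sum_j\varepsilon_j\Big\{W_jg_j-\omega_j\frac{E(g\mid u_j)}{E(\omega\mid u_j)}\Big\}+o_p(n^{-1/2}).$$

*The off-diagonal term.* Given the design, it is centred. By (A.4), its variance is at most
$$Cn^{-2}\sum_{j\ne l}|\dot a_{jl}|^2\le\frac{C}{nNh^2}=o(n^{-1}).$$

*The diagonal term.* Since $a_{jj}=\sum_i\widehat W_iS_{ij}^2$,
$$hN\dot a_{jj}=\frac{\widehat\omega_j^2}N\sum_{i\ne j}\widehat W_i\Big\{\frac{\nabla(K^2)(w_{ij})\otimes(z_j-z_i)}{\widehat\kappa_{1i}^2}-\frac{2K^2(w_{ij})\widehat\kappa_{3i}}{\widehat\kappa_{1i}^3}\Big\}.$$
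Replace $\widehat W_i$, $\widehat\kappa_{1i}$ and $\widehat\kappa_{3i}$ by $W_i$, $f_\omega(u_i)$ and $0$. By (A.9) and the neighbour bound, this costs $O_p(h)$ in $\|\cdot\|_1$.

The variables $W/f_\omega(u)^2$ and $Wz/f_\omega(u)^2$ are regular by (A5), because their functions $f_\zeta$ are $f/\max(f_\omega,c)^2$ and $f_z/\max(f_\omega,c)^2$. Since $\int\nabla(K^2)=0$, Lemma A.1 and (A.7) show that the remaining average is also $O_p(h)$ in $\|\cdot\|_1$. Hence $n^{-1}\sum_j|\dot a_{jj}|=O_p(1/N)$. By the conditional Markov inequality, the diagonal term is $O_p(1/N)=o_p(n^{-1/2})$.

### Step 4. Proof of part (a)

Summing Step 3 over $k$ gives
$$T_n:=-\tfrac12\dot Q(0)=\frac1n\sum_i\psi_i+B_n+o_p(n^{-1/2}).$$
On the ball, (A.2) gives $e_i(\theta)=e_i(0)+O(|\theta|)$, $\dot e_i(\theta)=\dot e_i(0)+O(|\theta|/h)$ and $\partial^2e_i=O(1/h)$. By (A.9) and the law of large numbers, the Hessian of $\sum_k\langle e_k,e_k\rangle$ is therefore $2H+o_p(1)+O(|\theta|/h)$. Together with (A.6), this yields, uniformly on the ball,
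$$Q(\theta)-Q(0)=-2\theta^\top T_n+\theta^\top H\theta+O(|\theta|^3/h)+o_p(|\theta|^2+n^{-1}),\tag{A.10}$$
where the constant in the $O$-term is nonrandom.

Choose $\rho\le\rho_0$ so that this term is at most $\theta^\top H\theta/2$ in absolute value for $|\theta|\le\rho h$. Put $r_n=n^{-1/2}+|B_n|=o(h)$. The inequality $Q(\widehat\theta)\le Q(0)$ gives $\widehat\theta=O_p(r_n)$.

The point $\widetilde\theta=H^{-1}T_n$ is also $O_p(r_n)$, so it lies in the ball with probability tending to one. Substituting (A.10) into $Q(\widehat\theta)\le Q(\widetilde\theta)$ gives
$$(\widehat\theta-\widetilde\theta)^\top H(\widehat\theta-\widetilde\theta)=o_p(r_n^2).$$
This proves (2.3). The two final assertions of the theorem follow from the central limit theorem for the $\psi_i$.

### Step 5. Proof of part (b)

Take $\mathcal T=\Theta$. Lemma A.1, applied to $\kappa_1$ and to $h\kappa_2/(h+|\theta|)$, gives uniformly
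$$e_{ik}(\theta)=\bar e_k(x_i,\theta)+o_p(h+|\theta|).$$
The functions $\bar e_k/(h+|\theta|)$ are bounded and tame. Hoeffding's inequality on a grid therefore gives, uniformly on $\Theta$,
$$\sum_k\langle e_k,e_k\rangle=\sum_kE\bar e_k(x,\theta)^2+o_p\{(h+|\theta|)^2\}.$$
Since $\bar m_k(x,\theta)$ is a function of $u(\theta)$, the sum of expectations is at least $c|\theta|^2$ by (A7). Now (A.3), (A.5) and (A.9) give
$$Q(\theta)-Q(0)\ge c|\theta|^2-o_p\{(h+|\theta|)^2\}.$$
Every minimizer over $\Theta$ is thus $o_p(h)$, and part (a) applies to it. $\square$

## Appendix B. Proof of Proposition 2.1

We again drop $k$.

(i) Here $\Delta=-w^\top\nabla m(u)+O(h)$. By (A.7) and (A5), $E|\bar\kappa_2|=O(h)$, so $E|\bar e|=O(h^2)$. Formula (2.4) shows that $\eta=O(1)$ in general, and that $\eta=O(h)$ when $\mu_k=\mu$ is Lipschitz.

(ii) It suffices to show that $\bar e$ and $\eta$ are $O(h^s)$ uniformly on $\mathcal U$. Fix $v\in\mathcal U$, and consider a cube of side $Ch$ centred at $v$ that contains the kernel window.

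If the cube meets the boundary of $\mathcal U$, Taylor expansion at a boundary point shows that $m$ varies by $O(h^s)$ on the cube. Both bounds then follow from the definition of $\bar e$ and from (2.4).

Otherwise the cube lies inside $\mathcal U$, and the moment conditions on $K$ give $\bar e(v)=O(h^s)$. Put
$$\Psi(t)=\{m(t)-\bar m(v)\}\{\mu(t)-\mu(v)\}f_\omega(t).$$
Integrating (2.4) by parts and using the moment conditions again,
$$D(v)\eta(v)=-\int K(w)(\nabla\otimes\Psi)(v+hw)\,dw=-\bar e(v)f_\omega(v)(\nabla\otimes\mu)(v)+O(h^s)=O(h^s).\qquad\square$$
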